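# Score Equivalence for Causal Discovery: A Sharp Threshold for Decomposable Scores on Gaussian Curves

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Classical scores for causal discovery are decomposable, equal on Markov equivalent graphs, and locally consistent. The kernel scores of Huang et al. give up the second property. We ask whether a better score could restore it, and answer the question for jointly Gaussian curves with a boundedly invertible correlation operator. If the canonical correlations between every two variables have summable fourth powers, a truncated Gaussian likelihood with a sufficiently small edge penalty has all three properties. This holds even when mutual information is infinite. The exponent four is optimal: for every $p>4$ we construct a distribution with summable $p$th powers, and arbitrarily weak correlations, at which no score has all three properties. Without summability, even nondecomposable equivalent scores can all fail, because correct edge insertions and deletions can form a cycle. Our counterexamples are necessarily unfaithful to every DAG, but a kernel regression score with a small penalty is locally consistent on them.

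## 1 INTRODUCTION

Score-based causal discovery compares directed acyclic graphs (DAGs) by assigning each a number. The classical analysis of greedy equivalence search (GES) [5] assumes three properties of the score. *Decomposability* makes it a sum over nodes. *Score equivalence* makes it a function of the Markov equivalence class. *Local consistency* says that, in large samples, adding an edge helps exactly when the corresponding conditional independence fails.

Huang et al. [8] extended this approach beyond parametric models, using regression in a reproducing kernel Hilbert space (RKHS). Their scores accept variables of different dimensions but are not equivalent, and they argued that GES can work from local score changes alone. Shen et al. [10] later replaced the score by a measure of conditional dependence. Aragam [1] obtained consistency for smooth densities through Bayesian model comparisons. These works do not determine when equivalence *has* to be abandoned.

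The closest earlier result comes from the theory of conditional independence. Studený [13] showed that the independences of any distribution with finite multiinformation are described by a single supermodular set function. Such a function yields a score with all three properties. Abstract independence models with no such description are known [7, 12], but they need not arise from distributions. For Gaussian curves, finite multiinformation requires square-summable canonical correlations. Without that condition the joint law is singular with respect to the product of its marginals, by the Feldman–Hájek theorem [3]. One might therefore expect equivalent scores to break down at the exponent two.

We show that they break down at four. For Gaussian variables with a boundedly invertible correlation operator, we prove the following.

- **A sharp threshold.** Decomposability, equivalence and local consistency are compatible at every distribution with $p$-summable canonical correlations, on any number of variables, if and only if $p\le4$.
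- **A cycle of correct moves.** Without summability, there is a distribution at which no equivalent score, decomposable or not, is locally consistent.

The negative results hold at every sample size, even for scores designed with knowledge of the distribution. They concern local consistency, which is defined without faithfulness, and their examples are not faithful to a DAG.

## 2 BACKGROUND AND MOTIVATION

Two small examples explain the mechanism. All their variables are jointly Gaussian scalars with mean zero and variance one. Put
$$f(\rho)=\frac{2\rho}{1+\rho},\qquad 0<\rho<1 .$$

In *Case 1*, let $\operatorname{corr}(x,y)=\rho$ and $\operatorname{corr}(x',y')=f(\rho)$, and let the four correlations between the two pairs equal $\sqrt\rho$. Computing partial covariances gives
$$x\perp y\mid x',\qquad x\perp y\mid y',\qquad x'\perp y'\mid x,y, \tag{1}$$
whereas
$$\begin{aligned}\operatorname{cov}(x,y\mid x',y')&=\rho-\frac{2\rho}{1+f(\rho)}\ne0,\\ \operatorname{cov}(x',y'\mid x)=\operatorname{cov}(x',y'\mid y)&=f(\rho)-\rho\ne0 .\end{aligned} \tag{2}$$
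As we will see, a decomposable equivalent score that respects these six facts must value the edge $x'-y'$ above $x-y$. The correlation at most doubles in this transfer, however small $\rho$ is.

In *Case 2*, let $e_1,\dots,e_N$ be independent given $c$, each with correlation $\eta>0$ with $c$. Their standardized sum $\bar e$ satisfies
$$\operatorname{corr}(c,\bar e)=\frac{\sqrt N\,\eta}{\sqrt{1+(N-1)\eta^2}} . \tag{3}$$
Here the score must value the $N$ separate edges $c-e_k$, in total, above the joint regression of $c$ on all the $e_k$. For small $\eta$, each separate correlation is about $\sqrt N$ times smaller than (3).

We will repeat these steps along an infinite tree of coordinates, shared among finitely many variables, until one score difference is forced to exceed itself. At depth $g$ there are $N^g$ correlations of size about $(8/\sqrt N)^{g}$. Case 1 links them through their square roots, which produces the exponent four. Moving a surplus out along a tree is a familiar device in the study of nonamenable spaces [2].

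## 3 CHARACTERIZATION OF EQUIVALENT SCORES

Each variable $X_1,\dots,X_m$ is a sequence of independent standard normal coordinates, such as the standardized Karhunen–Loève coefficients of a Gaussian curve. All coordinates are jointly Gaussian. Their correlation operator $\Sigma$ acts on $(\ell^2)^m$ and has diagonal blocks $\Sigma_{ii}=I$.

We call the distribution *regular* if $\Sigma\succeq\gamma I$ for some $\gamma>0$. This excludes deterministic relations between variables. For a regular distribution, $X_i\perp X_j\mid X_K$ holds exactly when
$$\Gamma_{ij|K}:=\Sigma_{ij}-\Sigma_{iK}\Sigma_{KK}^{-1}\Sigma_{Kj}=0 .$$

The Schatten norm $\|T\|_p$ of a compact operator is the $\ell^p$ norm of its singular values. The singular values of $\Sigma_{ij}$ are the canonical correlations of $X_i$ and $X_j$. For $1\le p<\infty$, let $\mathcal P_p$ be the class of regular distributions, on any finite number of variables, with $\|\Sigma_{ij}\|_p<\infty$ for all $i\ne j$.

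Let $D$ consist of $n$ independent observations. A score $S(\mathcal G;D)$ is *decomposable* if it has the form $\sum_j s_j(PA_j^{\mathcal G};D)$, where $PA_j^{\mathcal G}$ is the parent set of $X_j$. We allow each term to use all of $D$. A score is *equivalent* if Markov equivalent DAGs receive the same value.

**Definition 1 (Local Consistency [5, 8]).** A *comparison* consists of DAGs $\mathcal G$ and $\mathcal G'$, where $\mathcal G'$ has the extra edge $X_i\to X_j$. It is *decided correctly* if $\mathcal G$ scores strictly higher when $X_i\perp X_j\mid PA_j^{\mathcal G}$, and strictly lower otherwise. A score is *locally consistent at $P$* if, with probability tending to one under $P$, it decides all comparisons correctly.

For a set function $h$ and disjoint sets $X,Y,K$, write unions by juxtaposition and put
$$\Delta(X,Y\mid K)=h(XYK)+h(K)-h(XK)-h(YK).$$
We omit $K$ when it is empty. The following representation is standard.

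**Lemma 1.** *For a decomposable equivalent score and a fixed data set, there is a set function $h$ such that adding $X_i$ to the parent set $K$ of $X_j$ changes the score by $\Delta(i,j\mid K)$.*

The proof is in Appendix A1. Expanding both sides verifies three identities, valid for every $h$:
$$\Delta(X,YZ\mid K)=\Delta(X,Y\mid K)+\Delta(X,Z\mid YK), \tag{4}$$
$$\sum_{k=1}^N\Delta(X,Z_k)-\Delta(X,Z_1\cdots Z_N)=\sum_{k=2}^N\big[\Delta(Z_k,Z_{<k})-\Delta(Z_k,Z_{<k}\mid X)\big], \tag{5}$$
$$\begin{aligned}\Delta(X',Y')-\Delta(X,Y)={}&\Delta(X,Y\mid X'Y')+\Delta(X',Y'\mid X)+\Delta(X',Y'\mid Y)\\&-\Delta(X,Y\mid X')-\Delta(X,Y\mid Y')-\Delta(X',Y'\mid XY).\end{aligned} \tag{6}$$
Identity (6) underlies Studený's four-variable inference rule [12]. Its six right-hand terms correspond to the six facts of Case 1.

## 4 THE THRESHOLD FOR SCORE EQUIVALENCE

### 4.1 A Kernel Score without Equivalence

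We first confirm that local consistency itself is attainable. We use the regression idea of [8], with a simpler estimator.

Map each variable injectively into a compact subset of $\ell^2$ by $(x_t)_t\mapsto(2^{-t}\tanh x_t)_t$. For a set $K$ of variables, let $\phi_K$ be the feature map of the Gaussian kernel on the concatenated images, with $\phi_\emptyset=1$. Minimizing over Hilbert–Schmidt operators $W$ between the two RKHSs, define
$$\hat r_j(K)=\min_{\|W\|_2\le n^{1/8}}\frac1n\sum_{t=1}^n\big\|\phi_j(x_j^{(t)})-W\phi_K(x_K^{(t)})\big\|^2 .$$
With $|\mathcal G|$ the number of edges, put
$$S_{\rm ker}(\mathcal G;D)=-\sum_j\hat r_j(PA_j^{\mathcal G})-\tau|\mathcal G| .$$

**Proposition 1.** *For every distribution $P$ of finitely many random sequences, $S_{\rm ker}$ is locally consistent at $P$ for all sufficiently small $\tau>0$.*

The proof is in Appendix A2. Here and in Theorem 1, the admissible range of $\tau$ depends on $P$.

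### 4.2 An Equivalent Score up to the Exponent Four

Truncating basis expansions is a common way to fit graphical models to curves [9]. Keep the first $q_n=\lfloor n^{1/5}\rfloor$ coordinates of each variable. Let $\hat\Sigma_K$ be the empirical second-moment matrix of the retained coordinates of $X_K$, and put $\hat h(K)=-\frac12\log\det\hat\Sigma_K$, with $\hat h(\emptyset)=0$. Define
$$S_{\rm lik}(\mathcal G;D)=\sum_j\big[\hat h(PA_j^{\mathcal G}\cup\{j\})-\hat h(PA_j^{\mathcal G})\big]-\tau|\mathcal G| .$$
If the full empirical matrix is singular, give every DAG the score zero.

**Theorem 1.** *The score $S_{\rm lik}$ is decomposable and equivalent. For every $P\in\mathcal P_4$, it is locally consistent at $P$ for all sufficiently small $\tau>0$.*

The scores of individual graphs may diverge. What matters is that the spurious conditional dependence created by truncation vanishes. The proof is in Appendix A3.

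### 4.3 Impossibility beyond the Exponent Four

**Theorem 2.** *Let $p>4$, let $N>81^{p/(p-4)}$ be an integer, and let $0<\varepsilon<1$. There is a distribution $P\in\mathcal P_p$ on $4N+2$ variables, with $\|\Sigma-I\|_p\le\varepsilon$, at which every decomposable equivalent score decides some comparison incorrectly on every data set.*

In particular, no such score is locally consistent at $P$. The number of variables does not depend on $\varepsilon$.

**Construction.** Let $w$ range over finite words in $\{1,\dots,N\}$, including the empty word $\emptyset$. Let $wk$ denote $w$ followed by the letter $k$. The variables form three layers, with $k=1,\dots,N$.

| Layer | Variables and their coordinates |
|---|---|
| I | $A=(a_w)_w$ and $B_k=\big(b^k,(b_{wk})_w\big)$ |
| II | $C=(c_w)_w$ and $E_k=(e_{wk})_w$ |
| III | $U_k=\big(u^k,(u_{wk})_w\big)$ and $V_k=(v_{wk})_w$ |

Let $b_\emptyset=N^{-1/2}\sum_kb^k$, and let $\bar e_w$ be the standardized sum of $e_{w1},\dots,e_{wN}$. A correlation prescribed for one of these sums is realized by giving all its summands equal correlations.

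Choose a small $\rho_0\in(0,1/5]$, and define
$$\eta_g=\frac{f(\rho_g)}{\sqrt{N-(N-1)f(\rho_g)^2}},\qquad \rho_{g+1}=f(f(\eta_g)).$$
For $w$ of length $g$ and $k\ne l$, set
$$\begin{aligned}\operatorname{corr}(a_w,b_w)&=\rho_g,& \operatorname{corr}(c_w,e_{wk})&=\eta_g,\\ \operatorname{corr}(e_{wk},e_{wl})&=\eta_g^2,& \operatorname{corr}(u_{wk},v_{wk})&=f(\eta_g).\end{aligned}$$
By (3), $\operatorname{corr}(c_w,\bar e_w)=f(\rho_g)$.

Write $(x,y)\Rightarrow(x',y')$ to mean that all four correlations between the pairs equal $\sqrt{\operatorname{corr}(x,y)}$. Impose
$$(a_w,b_w)\Rightarrow(c_w,\bar e_w),\qquad (c_w,e_{wk})\Rightarrow(u_{wk},v_{wk}),\qquad (u_{wk},v_{wk})\Rightarrow(a_{wk},b_{wk}).$$
Each of these quadruples is an instance of Case 1. Finally, set
$$\operatorname{corr}(a_\emptyset,u^k)=\operatorname{corr}(u^k,b^k)=(\rho_0/\sqrt N)^{1/2}.$$
All other correlations between distinct coordinates are zero. No entry has been prescribed twice.

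Write $B=\{B_1,\dots,B_N\}$ and $E=\{E_1,\dots,E_N\}$. Appendix A4 shows that this distribution exists, and that deciding all comparisons correctly would give
$$\Delta(A,B)<\Delta(C,E)<\sum_k\Delta(C,E_k)<\sum_k\Delta(U_k,V_k)<\sum_k\Delta(A,B_k)<\Delta(A,B). \tag{7}$$

The threshold can also be stated without scores. An independence model is *structural* [13] if some $h$ has $\Delta(i,j\mid K)\ge0$ for all $i,j,K$, with equality exactly at its independences.

**Corollary 1.** *Every distribution in $\mathcal P_p$ has a structural independence model if and only if $p\le4$.*

The proof is in Appendix A5. The model of a DAG is structural [13], so the obstruction in Theorem 2 cannot occur at a distribution faithful to a DAG.

## 5 CONSEQUENCES FOR CAUSAL SEARCH

One might try to save equivalence by dropping decomposability. Call an edge insertion or deletion *correct* if it leads to the DAG that Definition 1 prefers.

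**Theorem 3.** *There is a regular Gaussian distribution on finitely many variables, with noncompact cross-correlation operators, for which correct insertions and deletions form a directed cycle of Markov equivalence classes. At this distribution, every equivalent score decides some comparison incorrectly on every data set.*

The proof is in Appendix A6. The theorem also limits the search procedures to which the argument of [8] extends. With an equivalent score, any search that accepts only strict improvements terminates. With local consistency alone, a search that accepts improving insertions and deletions in arbitrary order can run forever without making a statistical error. GES avoids this by separating its two phases.

## 6 CONCLUSION

For regular Gaussian curves, four is the largest summability exponent that guarantees a decomposable, equivalent and locally consistent score. Beyond it, some distributions force one of these properties to be given up, and kernel regression shows that giving up equivalence suffices. We have not minimized the number of variables in the examples. It remains open whether nondecomposable equivalent scores can all fail at a distribution in $\mathcal P_p$ for some finite $p>4$.

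## APPENDIX

### A1: PROOF OF LEMMA 1

Let $h(K)$ be the score of a DAG that is complete on $K$ and has no other edges. This is well defined by equivalence. Placing $j$ last in a complete DAG on $K\cup\{j\}$ gives
$$h(K\cup\{j\})-h(K)=s_j(K)-s_j(\emptyset).$$
Subtract this from the same equation with $K\cup\{i\}$ in place of $K$. ∎

### A2: PROOF OF PROPOSITION 1

On a compact subset of a separable Hilbert space, the Gaussian kernel is universal: its RKHS is dense in the continuous functions [6]. Its mean embedding is therefore injective. Also, the maps $W\phi_K$ are dense among square-integrable functions of $X_K$ with values in the RKHS of $X_j$.

The empirical risk of $W$ is
$$1-2\langle W,\hat{\mathbb E}\,\phi_j\otimes\phi_K\rangle+\langle W^*W,\hat{\mathbb E}\,\phi_K\otimes\phi_K\rangle .$$
Both averages have Hilbert–Schmidt error $O_P(n^{-1/2})$. The error in the risk is thus $O_P(n^{-1/4})$, uniformly over $\|W\|_2\le n^{1/8}$. By density, $\hat r_j(K)$ converges in probability to
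$$r_j(K)=\mathbb E\big\|\phi_j-\mathbb E[\phi_j\mid X_K]\big\|^2 .$$
Moreover,
$$r_j(K)-r_j(K\cup\{i\})=\mathbb E\big\|\mathbb E[\phi_j\mid X_K,X_i]-\mathbb E[\phi_j\mid X_K]\big\|^2 .$$
By injectivity, this vanishes exactly when the two conditional laws of $X_j$ agree almost surely, that is, when $X_i\perp X_j\mid X_K$. Take $\tau$ below all of the finitely many positive differences. ∎

### A3: PROOF OF THEOREM 1

**Equivalence.** An edge $i\to j$ is *covered* if $PA_j=PA_i\cup\{i\}$. Any two Markov equivalent DAGs are connected by reversals of covered edges [4]. For a covered edge with $PA_i=K$, the terms at $i$ and $j$ sum to $\hat h(K\cup\{i,j\})-\hat h(K)$, which is symmetric in $i,j$. So the score is equivalent. It is decomposable by definition.

**Truncated partial covariances.** Let $\Pi_q$ project onto the first $q$ coordinates. We use two standard facts [11]:

- If $\|T\|_r<\infty$ with $1\le r<\infty$, then $\|\Pi_qT\Pi_q-T\|_r\to0$.
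- Hölder's inequality gives $\|FGH\|_2\le\|F\|_4\|G\|\|H\|_4$, where $\|G\|$ is the operator norm.

Let $\Sigma^{(q)}$ have identity diagonal blocks and off-diagonal blocks $\Pi_q\Sigma_{ij}\Pi_q$. It is the direct sum of a compression of $\Sigma$ and an identity, so $\Sigma^{(q)}\succeq\gamma I$. Also $\|\Sigma^{(q)}-\Sigma\|_4\to0$, so the inverses of its principal blocks converge in operator norm. By Hölder's inequality,
$$Q_q:=\Sigma^{(q)}_{iK}\big(\Sigma^{(q)}_{KK}\big)^{-1}\Sigma^{(q)}_{Kj}\ \longrightarrow\ Q:=\Sigma_{iK}\Sigma_{KK}^{-1}\Sigma_{Kj}$$
in $\|\cdot\|_2$, and $\|Q\|_2<\infty$.

The partial covariance of the truncated variables is $\Gamma_q=\Pi_q\Sigma_{ij}\Pi_q-Q_q$. If $X_i\perp X_j\mid X_K$, then $\Sigma_{ij}=Q$ is Hilbert–Schmidt, and hence $\|\Gamma_q\|_2\to0$. Otherwise $\Gamma_q\to\Gamma_{ij|K}\ne0$ in operator norm, so $\liminf\|\Gamma_q\|_2>0$.

**Truncated information.** The conditional mutual information of the truncated variables is
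$$I_q=-\tfrac12\sum_t\log(1-\kappa_t^2),$$
where the $\kappa_t$ are their partial canonical correlations. The conditional covariance matrix of the truncated pair is at least $\gamma I$, and its diagonal blocks are at most $I$. Therefore $\kappa_t\le1-\gamma$ and $\|\Gamma_q\|_2^2\le\sum_t\kappa_t^2\le\gamma^{-2}\|\Gamma_q\|_2^2$. It follows that
$$\tfrac12\|\Gamma_q\|_2^2\le I_q\le\tfrac12\gamma^{-3}\|\Gamma_q\|_2^2 .$$
Thus $I_q\to0$ at every independence, and $\liminf I_q>0$ at every dependence.

**Sampling error.** The empirical second-moment matrix has Frobenius error $O_P(q_n/\sqrt n)$, and its target is at least $\gamma I$. Each log determinant therefore has error $O_P(q_n^2/\sqrt n)=o_P(1)$. Adding an edge changes the score by $I_{q_n}-\tau+o_P(1)$. Take $\tau$ below all of the finitely many positive lower limits. ∎

### A4: PROOF OF THEOREM 2

We use two elementary facts. First, if the coordinates of the variables in an independence statement split into independent blocks, the statement holds exactly when it holds in each block. The second is the following.

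**Lemma 2.** *Let $(y,z_1,\dots,z_k)$ be a nonsingular Gaussian vector whose covariance is invariant under permutations of the $z$'s. If $\operatorname{cov}(y,z_1)\ne0$, then $y\not\perp z_k\mid z_{<k}$.*

*Proof.* The regression coefficients of $y$ on the $z$'s are equal by symmetry, and they are not all zero. ∎

**Step 1: existence.** We have $x\le f(x)\le2x$ on $(0,1)$. If $\rho_g\le1/5$, then
$$\eta_g\le f(\eta_g)\le\rho_{g+1}\le\frac{8\rho_g}{\sqrt{N(1-4\rho_g^2)}}\le\frac{9\rho_g}{\sqrt N}\le\rho_g .$$
By induction, $\rho_g\le\rho_0(9/\sqrt N)^g$.

Each word of length $g$ contributes $O(N^2)$ entries to $\Sigma-I$, each at most $\sqrt{\rho_g}$. Each row and column has $O(N)$ nonzero entries. By greedy edge coloring, $\Sigma-I$ is a sum of $O(N)$ matrices with at most one nonzero entry per row and column. The nonzero singular values of such a matrix are the absolute values of its nonzero entries. Hence, for a constant $M_N$,
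$$\|\Sigma-I\|_p\le M_N\sqrt{\rho_0}\,\Big(\sum_{g\ge0}\big(3^pN^{1-p/4}\big)^g\Big)^{1/p}.$$
The series converges because $N>81^{p/(p-4)}$.

Choose $\rho_0$ so that the right side is at most $\varepsilon$. Then $\Sigma\succeq(1-\varepsilon)I$, so a Gaussian family with this covariance exists. Coordinates within each variable are uncorrelated, and the distribution lies in $\mathcal P_p$.

Now suppose that a decomposable equivalent score decides all comparisons correctly on some data set. By Lemma 1, $\Delta(i,j\mid K)$ is negative at independences and positive at dependences. By (4), $\Delta(X,Y\mid K)<0$ also holds for nonempty groups with $X\perp Y\mid K$. We derive the five inequalities of (7) in order.

**Step 2: from layer I to layer II.** The coordinates of $A,B,C,E$ form independent blocks
$$\{a_w,b_w,c_w,e_{w1},\dots,e_{wN}\},$$
with $b^1,\dots,b^N$ in place of $b_\emptyset$. By symmetry, the contrasts among $e_{w1},\dots,e_{wN}$ are independent of $\bar e_w$ and of the remaining coordinates of the block. The same holds for the contrasts among the $b^k$ and their sum. Each block is therefore an instance of Case 1 together with independent noise. By (1),
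$$A\perp B\mid C,\qquad A\perp B\mid E,\qquad C\perp E\mid AB .$$

The block of the one-letter word $k$ contains a coordinate of $B_k$ and none of $B_{<k}$. So (2) gives $A\not\perp B_k\mid C,E,B_{<k}$. Summing over $k$ with (4) yields $\Delta(A,B\mid CE)>0$.

Next fix a nonempty word $w$. By (2) and symmetry, $\operatorname{cov}(c_w,e_{wk}\mid a_w)\ne0$. Lemma 2, applied conditionally on $a_w$, gives $C\not\perp E_k\mid A,E_{<k}$ for each $k$. Hence $\Delta(C,E\mid A)>0$. Conditioning on $b_w$ instead gives $\Delta(C,E\mid B)>0$.

Identity (6) now yields $\Delta(A,B)<\Delta(C,E)$.

**Step 3: splitting.** The $E_k$ are mutually independent given $C$, so $\Delta(E_k,E_{<k}\mid C)<0$ for $k\ge2$. Since $\eta_g^2\ne0$, Lemma 2 gives $E_k\not\perp E_l\mid E_{<l}$ for $l<k$. So $\Delta(E_k,E_{<k})>0$ by (4). Identity (5) yields $\Delta(C,E)<\sum_k\Delta(C,E_k)$.

**Step 4: from layer II to layer III.** Fix $k$. The independent blocks of $C,E_k,U_k,V_k$ are the quadruples $(c_w,e_{wk},u_{wk},v_{wk})$ and the single coordinate $u^k$. Each quadruple is an instance of Case 1. By (1), (2) and (6), $\Delta(C,E_k)<\Delta(U_k,V_k)$.

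**Step 5: from layer III to layer I.** The independent blocks of $U_k,V_k,A,B_k$ are the quadruples $(u_{wk},v_{wk},a_{wk},b_{wk})$, the triple $(u^k,a_\emptyset,b^k)$, and single coordinates of $A$.

The triple contains no coordinate of $V_k$. It satisfies $a_\emptyset\perp b^k\mid u^k$, because $\operatorname{corr}(a_\emptyset,b^k)=\rho_0/\sqrt N$. So the three independences required in (6) hold in every block, and the quadruples supply the three dependences. Hence $\Delta(U_k,V_k)<\Delta(A,B_k)$.

**Step 6: merging.** The $B_k$ are mutually independent, so $\Delta(B_k,B_{<k})<0$ for $k\ge2$. Within layer I, $(a_\emptyset,b^1,\dots,b^N)$ is an independent block, and
$$\operatorname{cov}(b^k,b^l\mid a_\emptyset)=-\rho_0^2/N\ne0\qquad(k\ne l).$$
Lemma 2 gives $B_k\not\perp B_l\mid A,B_{<l}$ for $l<k$. So $\Delta(B_k,B_{<k}\mid A)>0$ by (4). Identity (5) yields $\sum_k\Delta(A,B_k)<\Delta(A,B)$.

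This establishes (7), which is a contradiction. ∎

### A5: PROOF OF COROLLARY 1

Let $L$ be the finite-dimensional space of vectors $(\Delta(i,j\mid K))_{i,j,K}$ obtained as $h$ varies. Let $R$ be the linear map on $L$ that keeps only the coordinates at which $P$ has an independence.

For $P\in\mathcal P_4$, the vectors of truncated informations $I_q$ from A3 lie in $L$ and satisfy $RI_q\to0$. A linear right inverse of $R$ on its range gives $z_q\in L$ with $Rz_q=RI_q$ and $z_q\to0$. For large $q$, the vector $I_q-z_q$ is zero at independences and positive at dependences. The model is therefore structural. Since $\mathcal P_p\subseteq\mathcal P_4$ for $p\le4$, this proves one direction.

Suppose that the model in Theorem 2 were structural, with set function $h$. For small $\tau>0$, the decomposable equivalent score $\sum_j[h(PA_j\cup\{j\})-h(PA_j)]-\tau|\mathcal G|$ would decide all comparisons correctly. This contradicts Theorem 2. ∎

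### A6: PROOF OF THEOREM 3

**The distribution.** Let $\lambda=1/3$ and $N=\lambda^{-12}$. Take isometries $O_0,\dots,O_N$ of $\ell^2$ with orthogonal ranges, and put
$$T_k=\sqrt{1-1/N}\,O_k+N^{-1/2}O_0 .$$
Then $T_k^*T_k=I$ and $T_k^*T_l=I/N$ for $k\ne l$. The row operator $[T_1\cdots T_N]$ has norm below $\sqrt2$. Let $\delta>0$ be small, and put $\eta=\delta\lambda^4$.

The first group of variables is $A,C,U_1,\dots,U_N$, with
$$\Sigma_{AC}=\Sigma_{CU_k}=\lambda I,\qquad \Sigma_{AU_k}=\lambda T_k .$$
Each triple $(A,C,U_k)$ has covariance at least $I/3$. Make the $U_k$ independent given $(A,C)$. This group is regular, since it is a boundedly invertible triangular transform of $(A,C)$ and independent residuals, all with covariance at least $I/3$.

The second group is $Y,B_1,\dots,B_N,E_1,\dots,E_N$. Its nonzero off-diagonal blocks are
$$\Sigma_{YB_k}=\lambda T_k,\quad \Sigma_{B_kE_k}=\lambda I,\quad \Sigma_{E_kE_l}=\eta^2I,\quad \Sigma_{E_kY}=\frac{\lambda(1+(N-1)\eta^2)}{\sqrt N}I .$$
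At $\delta=0$, the three blocks between $Y$, $B$ and $E$ have norms at most $\lambda\sqrt2$, $\lambda$ and $\lambda$. The off-diagonal part then has norm at most $\lambda(1+\sqrt2)<1$.

The nonzero blocks between the groups are
$$\begin{aligned}\Sigma_{CY}&=\delta\lambda^{-1}I,& \Sigma_{AY}&=\delta I,& \Sigma_{AB_k}&=\delta\lambda T_k,\\ \Sigma_{U_kB_k}&=\delta\lambda^2I,& \Sigma_{U_kE_k}&=\delta\lambda^3I,& \Sigma_{CE_k}&=\eta I .\end{aligned}$$
The full operator is bounded below at $\delta=0$ and is norm continuous in $\delta$. So it defines a regular distribution for small $\delta$.

Multiplying blocks gives
$$Y\perp A\mid C,\quad E_k\perp C\mid U_k,\quad U_k\perp E_k\mid B_k,\quad B_k\perp U_k\mid A,\quad A\perp B\mid Y .$$
Also $C\perp Y\mid E$, because $\Sigma_{CE}\Sigma_{EE}^{-1}\Sigma_{EY}=\sqrt N\eta\lambda I=\delta\lambda^{-1}I$. Finally, the $B_k$ are mutually independent, and the $E_k$ are mutually independent given $C$.

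**Replacing parents.** Suppose that a node $X$ has parent set $J$, that $J'$ is a disjoint set of nondescendants, and that $X\perp J\mid J'$. Suppose also that every coefficient operator in the regression of $X$ on $J'$ is nonzero. We claim that correct moves can replace $J$ by $J'$.

Let $J''\subsetneq J'$ be the members inserted so far. If no further insertion were correct, the residual of $X$ on $J\cup J''$ would be uncorrelated with all of $J\cup J'$. The regression on $J\cup J'$ would then have zero coefficients on $J'\setminus J''$. But that regression equals the regression on $J'$, and its coefficients are unique by regularity. This is a contradiction, so all of $J'$ can be inserted. Deleting the members of $J$ is then correct, since $X\perp J\mid J'$.

The nonzero-coefficient condition holds in every replacement below. For a single new parent, the coefficient is one of the displayed nonzero blocks or its adjoint. For $C$ on $E$, each coefficient is $\eta(1+(N-1)\eta^2)^{-1}I$.

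**The cycle.** Start from the DAG whose only edge is $A\to Y$.

1. Replace the parent $A$ of $Y$ by $C$, and reverse the resulting isolated edge.
2. Replace the parent $Y$ of $C$ by $E_1,\dots,E_N$.
3. For each $k$, insert $E_l\to E_k$ for $l=1,\dots,k-1$. These moves are correct by Lemma 2.
4. Reorder the complete component on $C,E$ so that $C$ comes first. Delete all edges among the $E_k$, which are independent given $C$.
5. For each $k$, replace the parent $C$ of $E_k$ by $U_k$, and reverse that isolated edge. Replace the parent $E_k$ of $U_k$ by $B_k$, and reverse again. Replace the parent $U_k$ of $B_k$ by $A$.
6. For each $k$, insert $B_l\to B_k$ for $l=1,\dots,k-1$. Given $A$, all covariance blocks of $B$ are multiples of $I$, and the off-diagonal ones equal $-\delta^2\lambda^2I/N$. These moves are therefore correct by Lemma 2.
7. Reorder the complete component on $A,B$ so that $A$ comes last. Delete all edges among the independent $B_k$.
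8. Replace the parents $B$ of $A$ by $Y$, and reverse the edge. This returns to $A\to Y$.

Every reversal and reordering preserves the equivalence class, and every insertion and deletion is correct. An equivalent score that decided all these comparisons correctly would increase strictly around a closed cycle, which is impossible. ∎
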